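\documentclass[twocolumn,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\ball}{\mathcal{B}}

\begin{document}

\title{Maximally informative interactions in sparse networks\\ with more neurons than input dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Binary neurons can encode isotropic Gaussian inputs optimally without
interacting, provided that each neuron has an input dimension of its
own. Here we prove that for sparse firing this fails as soon as the
number of neurons $N$ exceeds the dimension $D$. We use the decision
boundary model of Fitzgerald and Sharpee, allow boundaries of any
shape, fix $N>D\ge2$, and let the spike probability $P$ tend to zero
at a fixed noise entropy per spike $\xi$. For $N\le2D$, optimal
networks form exactly $N-D$ ON/OFF pairs, with Ising coupling tending
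to $-(\sqrt2-1)\xi/4$. The information lost relative to independent
neurons is of order $P^2$, and we find its exact coefficient. For
$N>2D$, the filters approach an optimal spherical code, whose minimal
angle sets the exponent of the loss, and the coupling between nearest
neighbors tends to $+\xi/4$. In two dimensions all pairwise couplings
are determined: for $N\ge5$ they form a ring with local excitation and
uniform inhibition. For rings of at least 41 neurons, no pairwise
model reproduces all of the optimal response probabilities.
\end{abstract}

\maketitle

\section{Introduction}
Sensory circuits often represent a few stimulus features with many
neurons, each of which fires rarely. In a short time window the
response of $N$ such neurons is a pattern $\sigma$, with $\sigma_i=1$
for a spike and $\sigma_i=-1$ for silence. Measured pattern
probabilities are often close to those of an Ising model
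\cite{Schneidman},
\begin{equation}
P^{\rm Ising}_\sigma\propto
\exp\Big[\sum_i h_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big].
\label{ising}
\end{equation}
We identify a pattern with its set of spiking neurons. Thus
$P_\emptyset$, $P_i$ and $P_{ij}$ are the probabilities that no
neuron, only neuron $i$, and only neurons $i$ and $j$ fire. The
couplings in Eq.~(\ref{ising}) satisfy
\begin{equation}
4J_{ij}=\ln\frac{P_{ij}P_\emptyset}{P_iP_j},
\label{Jdef}
\end{equation}
and we use this formula to define $J_{ij}$ whether or not the
responses follow an Ising model.

Fitzgerald and Sharpee \cite{FS} asked which couplings arise when a
network maximizes the information $I=H_{\rm resp}-H_{\rm noise}$ at a
given average spike probability. Building on Ref.~\cite{SB}, they
approximated the noise entropy by the weighted area of the neurons'
decision boundaries. For Gaussian inputs they found orthogonal planar
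boundaries and zero couplings. For a pair of neurons with Laplace
inputs they found numerically that the coupling is nonzero and grows
with the noise.

Orthogonal boundaries exist only when $N$ is at most the input
dimension $D$. For $N>D$, Ref.~\cite{FS} reports that the information
per neuron falls, but does not determine the optimum. Curved or
disconnected boundaries can make any number of neurons independent, so
counting dimensions does not decide whether the optimal couplings
remain zero.

We settle this question for sparse firing, with $N$, $D\ge2$ and the
noise entropy per spike held fixed. We prove lower bounds on the
information loss over all boundary shapes and give constructions that
match them, to leading order for $N\le2D$ and in the exponent for
$N>2D$. Nonzero couplings appear already at $N=D+1$, and they are
proportional to the noise.

\section{Decision boundaries}
Let the input $x\in\mathbb{R}^D$ have the standard Gaussian
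distribution $\gamma$. We call $\gamma(A)$ the mass of a set $A$, and
write $S(A)$ for the area of its boundary weighted by the Gaussian
density. Areas are understood in the sense of sets of finite perimeter
\cite{Maggi}, so no smoothness is assumed.

Neuron $i$ fires on a set $A_i$ of mass $p_i$. The inputs that produce
the pattern $\sigma$ form a set $G_\sigma$ of mass $P_\sigma$. With
entropies in nats, the problem of Ref.~\cite{FS} is to maximize
\begin{equation}
I=-\sum_\sigma P_\sigma\ln P_\sigma-\eta\sum_i S(A_i)
\label{info}
\end{equation}
subject to $\sum_ip_i=NP$, where $\eta$ is the noise level. A
maximizer exists by compactness and lower semicontinuity of the
perimeter, and we call it an optimal network. The \textit{filter}
$v_i$ of a neuron is the unit vector along its spike-triggered average
$\int_{A_i}x\,d\gamma$, or any unit vector if this average vanishes.

Let $\phi$ be the one-dimensional Gaussian density and
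$Q(s)=\int_s^\infty\phi$. A half-space of mass $p$ has area
$U(p)=\phi(Q^{-1}(p))$. This function satisfies $U'=Q^{-1}$ and
$U''=-1/U$, and $U(p)/p\sim\sqrt{2\ln(1/p)}$ as $p\to0$. We study the
limit
\begin{equation}
P=Q(t)\to0,\qquad \eta=\xi/t,
\label{limit}
\end{equation}
with $\xi>0$ fixed. Since $\eta U(P)/P\to\xi$, the parameter $\xi$ is
the noise entropy per spike of a neuron with a planar boundary.
Positive constants $c,C$ and error terms may depend on $N$, $D$, $\xi$
and other fixed quantities. For a fixed nonempty open set $O$, the
dilated set $tO$ has mass $P^{\inf_O|y|^2+o(1)}$.

We use two published inequalities. The Gaussian isoperimetric
inequality \cite{Borell,ST} states that the deficit
$\delta(A)=S(A)-U(\gamma(A))$ is nonnegative. Barchiesi, Brancolini
and Julin \cite{BBJ} proved that if $\gamma(A)=Q(s)$, then
$\phi(s)-|\int_Ax\,d\gamma|\le C(1+s^2)\delta(A)$ with an absolute
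constant $C$. If $v$ is the filter of $A$ and $W=\{x\cdot v>s\}$, this
is the same as
\begin{equation}
\int_{A\triangle W}|x\cdot v-s|\,d\gamma\le C(1+s^2)\,\delta(A).
\label{bbj}
\end{equation}

We also need three rules for changing a boundary. They follow from
$S(A^c)=S(A)$ and the standard inequality
$S(A\cup B)+S(A\cap B)\le S(A)+S(B)$ \cite{Maggi}. First, applying
this inequality to $A$ and $B^c$ shows that
\begin{equation}
S(A\setminus B)\le S(A)\quad\text{or}\quad S(B\setminus A)\le S(B).
\label{remove}
\end{equation}
Second, if $W$ is a half-space of mass $m$, then isoperimetry and the
concavity of $U$ give $S(A\cap W)\ge\gamma(A\cap W)U(m)/m$. Hence
\begin{equation}
S(A\cup W)-S(A)\le\frac{U(m)}{m}\,\gamma(W\setminus A).
\label{addW}
\end{equation}
Third, let $E$ be the $R$-neighborhood of a point or a segment, and
let $\pi x$ be the projection of $x$ on that point or segment. The
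field $(x-\pi x)/R$ has length at most one in $E$ and is the outer
normal on $\partial E$. The divergence theorem on $E$ and on $A\cap E$
gives
\begin{equation}
S(A\cup E)-S(A)\le\int_{E\setminus A}\frac{D-x\cdot(x-\pi x)}{R}\,d\gamma .
\label{addE}
\end{equation}
By taking complements, Eqs.~(\ref{addW}) and (\ref{addE}) also bound
the change in area when $W$ or $E$ is removed from $A$, with $W\cap A$
or $E\cap A$ on the right.

\section{Results}
\subsection{Optimal coupling constants}
Let $H_{\rm b}$ be the binary entropy. One neuron with a planar
boundary conveys $\psi(p)=H_{\rm b}(p)-\eta U(p)$, and $N\le D$
orthogonal neurons convey $N\psi(P)$. We define the information loss
\[
\Delta=N\psi(P)-\max I .
\]
Let $\rho$ be the least possible value of $\max_{i\ne j}u_i\cdot u_j$
for $N$ unit vectors in $\mathbb{R}^D$. A configuration that attains
it is an \textit{optimal spherical code}. We abbreviate
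\[
b=(\sqrt2-1)\,\xi .
\]

\begin{theorem}
Fix $N>D\ge2$ and $\xi>0$. Consider any sequence of optimal networks
in the limit (\ref{limit}) along which the filters converge,
$v_i\to u_i$.

(a) If $N\le2D$, then
\[
\Delta=\big[(N-D)(1-e^{-b})+o(1)\big]P^2 .
\]
Exactly $N-D$ disjoint pairs satisfy $u_i=-u_j$, and for these
$4J_{ij}\to-b$. All other pairs satisfy $u_i\cdot u_j=0$ and
$J_{ij}\to0$.

(b) If $N>2D$, then $\rho>0$, the $u_i$ form an optimal spherical
code, and
\[
\Delta=P^{2/(1+\rho)+o(1)} .
\]
Moreover, $4J_{ij}\to\xi$ if $u_i\cdot u_j=\rho$, and $4J_{ij}\to-b$
if $u_i\cdot u_j<0$. Every pair has $\liminf4J_{ij}\ge-b$.

(c) If $D=2$ and $N\ge5$, the $u_i$ form a regular polygon, with
$4J_{ij}\to\xi$ for neighboring vertices and $4J_{ij}\to-b$ for all
other pairs. If also $N\ge41$, then every sequence of Ising models has
$\liminf\max_\sigma|\ln(P_\sigma/P^{\rm Ising}_\sigma)|>0$.
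\end{theorem}

Every sequence has a subsequence with convergent filters, so the
formulas for $\Delta$ hold as $P\to0$. The proof has three steps. We
first bound the loss, which constrains the filters. We then find the
mapping from inputs to network states. Finally, we calculate the cost
of changing the overlap of two spiking regions, which fixes their
coupling. It is enough to obtain the conclusions along a subsequence
of any given sequence, and we pass to subsequences freely.

\subsection{Information loss and arrangement of filters}
\label{secloss}
We begin with the classical structure of unit vectors whose inner
products are all nonpositive \cite{Rankin}. Join $i$ and $j$ by an
edge if $u_i\cdot u_j<0$. Different components of this graph span
orthogonal subspaces. If $\sum a_iu_i=0$ within one component, then
$|\sum|a_i|u_i|^2\le|\sum a_iu_i|^2=0$. Taking the inner product of
$\sum|a_i|u_i$ with $u_k$ shows that if $a_k=0$, the coefficients of
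all neighbors of $k$ vanish. Each component therefore has at most one
linear relation up to scale, and at least $N-D$ components must have
one. Each of these has at least two vertices.

It follows that $N\le2D$ and that \textit{there are at least $N-D$
edges; if there are exactly $N-D$, they are disjoint pairs of opposite
vectors}. In particular, $0<\rho<1$ when $N>2D$. We set $\alpha=2$ for
$N\le2D$ and $\alpha=2/(1+\rho)$ for $N>2D$, so that $1<\alpha\le2$.

\textit{Decomposition of the loss.} For any network with all
$p_i\le2NP$, whether or not it meets the rate constraint, define
\begin{eqnarray}
L&=&N\psi(P)-I+\psi'(P)\Big(\sum_ip_i-NP\Big)\nonumber\\
&=&\sum_i\omega(p_i)+T+\eta\sum_i\delta(A_i).
\label{L}
\end{eqnarray}
Here $\omega(p)=\psi(P)+\psi'(P)(p-P)-\psi(p)$, and
$T=\sum_iH_{\rm b}(p_i)+\sum_\sigma P_\sigma\ln P_\sigma$ is the
multi-information. Since $\omega''(p)=(1+o(1))/p$ in this range, we
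have $\omega(p)\ge c(p-P)^2/P$, and $\omega'(p)=o(1)$ when $p\sim P$.
All terms in the second line of Eq.~(\ref{L}) are nonnegative, and
$\Delta$ is the minimum of $L$ under the rate constraint. For $N\le D$
this recovers the solution of Ref.~\cite{FS}, with $\Delta=T=0$.

Let $\Pi_\sigma$ be the distribution of independent neurons with rates
$p_i$, and let $\ell(w)=w\ln w-w+1\ge0$. Writing
$q_{ij}=\gamma(A_i\cap A_j)$ and using the convexity of $\ell$, we have
\begin{equation}
T=\sum_\sigma\Pi_\sigma\,\ell\Big(\frac{P_\sigma}{\Pi_\sigma}\Big)
\ge p_ip_j\,\ell\Big(\frac{q_{ij}}{p_ip_j}\Big).
\label{T}
\end{equation}
Let $|\sigma|$ be the number of spikes in $\sigma$, and put
$M=\sum_{|\sigma|\ge3}(|\sigma|-2)P_\sigma$. If all $p_i\sim P$, all
$P_{ij}=O(P^2)$, and $M=o(P^2)$, then
\begin{equation}
T=P^2\sum_{i<j}\ell\Big(\frac{P_{ij}}{P^2}\Big)+M\ln\frac1P+o(P^2).
\label{Texp}
\end{equation}
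Indeed, patterns with $|\sigma|\le1$ have
$P_\sigma-\Pi_\sigma=O(P^2)$, and they contribute $O(P^3)$ because
$\ell(w)\le(w-1)^2$. A pattern with $|\sigma|\ge3$ contributes
$(|\sigma|-2)P_\sigma\ln(1/P)+P_\sigma\ln(P_\sigma/P^2)+o(P^2)$, in
which the middle term is $o(P^2)$.

\textit{Constructions.} For $N\le2D$, place two neurons on each of
$N-D$ coordinate axes, and one half-space of mass $P$ on each
remaining axis. On a shared axis, say the first, use the sets
\begin{equation}
\{x_1>t\}\quad\text{and}\quad\{x_1<-t'\}\cup\{x_1>r\},
\label{onoff}
\end{equation}
where $Q(r)=e^{-b}P^2$ and $Q(t')=P-Q(r)$. The second set has
$\eta\delta\sim be^{-b}P^2$, and the pair has multi-information
$(\ell(e^{-b})+o(1))P^2$. Different axes are independent, and
$\ell(e^{-b})+be^{-b}=1-e^{-b}$. Therefore
\begin{equation}
\Delta\le\big[(N-D)(1-e^{-b})+o(1)\big]P^2 .
\label{upperA}
\end{equation}

For $N>2D$, take an optimal code $e_1,\ldots,e_N$. Put
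$W_i=\{x\cdot e_i>s_i\}$ and $A_i=W_i\setminus\bigcup_{k<i}W_k$,
choosing each $s_i$ in turn so that $p_i=P$. Then $P\le Q(s_i)\le NP$,
so $s_i=t+o(1)$. On $W_i\cap W_k$ we have
$|x|^2\ge(\alpha-o(1))t^2$, so the mass and the boundary area of this
intersection are at most $P^{\alpha+o(1)}$. It follows that
$Q(s_i)\le P+P^{\alpha+o(1)}$ and
$\delta(A_i)\le P^{\alpha+o(1)}$. Equation (\ref{Texp}) gives
$T=O(P^2)$. In both cases, then,
\begin{equation}
\Delta\le P^{\alpha+o(1)} .
\label{upper}
\end{equation}

\textit{Lower bound on the loss.} Suppose that
$\Delta\le P^{\beta+o(1)}$ along our sequence, where $1<\beta\le2$. By
Eq.~(\ref{L}), the optimal networks have $p_i\sim P$, and hence
$Q^{-1}(p_i)=t+o(1)$. By Eqs.~(\ref{L}) and (\ref{bbj}),
\begin{eqnarray}
\gamma(A_i\cap\{x\cdot v_i<t-1\})&\le&P^{\beta+o(1)},\nonumber\\
\gamma(A_i^c\cap\{x\cdot v_i>t+1\})&\le&P^{\beta+o(1)} .
\label{close}
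\end{eqnarray}
Since $\ell(w)\ge w-2$, Eq.~(\ref{T}) also gives
$q_{ij}\le P^{\beta+o(1)}$. Thus the set where both $x\cdot v_i$ and
$x\cdot v_j$ exceed $t+1$ has mass at most $P^{\beta+o(1)}$. If
$u_i\cdot u_j>0$, then for each $\epsilon>0$ this set eventually
contains $tO$ for a neighborhood $O$ of
$(1+\epsilon)(u_i+u_j)/(1+u_i\cdot u_j)$. Consequently
$\beta\le2/(1+u_i\cdot u_j)$.

We may take $\beta=\alpha$ by Eq.~(\ref{upper}). For $N\le2D$ this
shows that all $u_i\cdot u_j\le0$. For $N>2D$ it shows that the $u_i$
form an optimal code. In that case some pair has $u_i\cdot u_j=\rho$,
so no $\beta>\alpha$ is possible along any subsequence. This proves
the first sentence of part (b). From now on we use
Eq.~(\ref{close}) with $\beta=\alpha$.

\subsection{Mapping from inputs to network states}
Couplings depend on probabilities of order $P^2$. For $N>2D$ these are
much smaller than $\Delta$, so we must compare the optimal network
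with its own modifications. Primes will denote such a competitor. Its
\textit{size} and \textit{cost} are
\begin{eqnarray*}
\mu&=&\sum_i\gamma(A_i\triangle A_i'),\\
\cost&=&\eta\sum_i[S(A_i')-S(A_i)]-\xi\sum_i(p_i'-p_i).
\end{eqnarray*}
The costs of successive modifications add. A competitor need not meet
the rate constraint.

\begin{lemma}\label{compare}
Uniformly over competitors with $\mu\le P/t$, we have
$\cost+T'-T\ge-o(\mu)$.
\end{lemma}

\begin{proof}
For $p\sim P$ we have $\omega'(p)=o(1)$ and $\eta U'(p)=\xi+o(1)$.
Hence $L'-\Delta=\cost+T'-T+o(\mu)$, and we need to show that
$L'\ge\Delta-o(\mu)$. We may assume $L'<\Delta$. By Eq.~(\ref{L}), the
rate error $m=\sum_ip_i'-NP$ then satisfies
$|m|\le P^{(1+\alpha)/2+o(1)}$, as well as $|m|\le\mu$.

We correct this error by a dilation. Let $X(x)=\chi(|x|/t)\,x/t$,
where $0\le\chi\le1$ is smooth, equals one on $[0,2]$, and vanishes
beyond $3$. Apply the map $x\mapsto x+sX(x)$, with $|s|\le t^{-2}$, to
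all the sets $A_i'$. Dots will denote derivatives in $s$. Let $f(s)$
be the area of a boundary or the probability of a nonempty pattern.
Differentiating the change of variables formula gives
$|\dot f|\le Ctf$ and $|\ddot f|\le Ct^2f$. The probabilities of
nonempty patterns and the terms $\eta S$ are $O(P)$, and
$\psi'(P)=O(t^2)$. The loss $L(s)$ of the dilated network therefore
has $|\ddot L|\le Ct^4P$.

Since $L(\pm a)\ge0$ for $a=P^{(\alpha-1)/2}$, Taylor's formula gives
\[
|\dot L(0)|\le L'/a+Ct^4Pa=o(P).
\]
By Eq.~(\ref{close}), all but $o(P)$ of the mass of $A_i'$ lies in
$t/2\le|x|\le2t$. The derivative of the total rate at $s=0$ is thus
\[
\sum_i\int_{A_i'}(\nabla\cdot X-x\cdot X)\,d\gamma\le-tP/5 ,
\]
and it stays below $-tP/6$ for $|s|\le t^{-2}$. The constraint is
restored at some $s$ with
$|s|\le6|m|/(tP)\le P^{(\alpha-1)/2+o(1)}$. Between $0$ and this $s$
we have $\dot L=o(P)$. Hence $\Delta\le L(s)\le L'+o(\mu)$.
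\end{proof}

As a first application, use Eq.~(\ref{remove}) on each pair in turn.
This makes the spiking regions disjoint without increasing any area.
It has $\mu\le\sum q_{ij}\le P^{\alpha+o(1)}$, $\cost\le\xi\mu$, and
$T'=O(P^2)$. Lemma~\ref{compare} gives $T\le CP^2+C\max q_{ij}$. Since
$\ell(w)/w\to\infty$, Eq.~(\ref{T}) forces $q_{ij}=O(P^2)$, and so
$T=O(P^2)$. The terms of Eq.~(\ref{T}) with $|\sigma|\ge3$ have
$\Pi_\sigma=O(P^3)$, so we also obtain $M=o(P^2)$. We may therefore
assume that
\[
P_{ij}/P^2\to w_{ij}<\infty,\qquad\text{so that}\quad
4J_{ij}\to\ln w_{ij}.
\]

Now let a competitor have $\mu\le P/t$, $M'\le M$, and finite limits
$P'_{ij}/P^2\to w'_{ij}$. Lemma~\ref{compare} and Eq.~(\ref{Texp})
give
\begin{equation}
P^2\sum_{i<j}[\ell(w_{ij})-\ell(w'_{ij})]\le\cost+o(\mu+P^2).
\label{master}
\end{equation}
Call a competitor \textit{simple} if $\mu\le P/t$ and, at each input,
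it has at most one spike or no more spikes than before. Such a
competitor has $P'_{ij}=O(P^2)$ and $M'\le M$, so in the same way
\begin{equation}
\cost\ge-CP^2-o(\mu).
\label{simple}
\end{equation}

We next describe the spiking regions in the scaled variable $y=x/t$.
The support of a set consists of the points all of whose neighborhoods
meet it in positive measure. Let $Z_i$ be the closed set of
subsequential limits of $x/t$, with $x$ in the support of $A_i$.
Define $Y_i$ in the same way from $A_i^c$. If a compact set $K$ misses
$Z_i$, then for small $P$ neuron $i$ is silent almost everywhere on
$tK$. If $K$ misses $Y_i$, it fires almost everywhere on $tK$. The
next lemma adapts the usual density estimate for almost minimal
boundaries \cite{Maggi}.

\begin{lemma}\label{density}
If $y\in Z_i$, $|y|<2$, and $O$ is a neighborhood of $y$, then
$\gamma(A_i\cap tO)\ge P^{\max(1,|y|^2)+o(1)}$ along a subsequence.
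The same holds for $Y_i$ and $A_i^c$.
\end{lemma}

\begin{proof}
Let $A$ be $A_i$ or $A_i^c$, and take $x$ in its support with
$x/t\to y$. Let $B_r$ be the ball of radius $r\le t^{-4}$ about $x$,
and let $\nu(r)>0$ be the Euclidean volume of $A\cap B_r$. On these
balls the Gaussian density is within a constant factor of its value
$g=P^{|y|^2+o(1)}$ at $x$. We may assume $\gamma(A\cap B_r)\le P/t$,
since otherwise the claim holds.

Remove $B_r$ from $A$. This modification has size comparable to
$g\nu$, and it changes $T$ by at most $C\mu\ln(1/\mu)$.
Lemma~\ref{compare} gives
\[
S(A)-S(A\setminus B_r)\le Ctg\nu\,[t^2+\ln(1/\nu)].
\]
For almost every $r$ we have
$S(A\cap B_r)+S(A\setminus B_r)\le S(A)+Cg\,d\nu/dr$. The Euclidean
isoperimetric inequality for $A\cap B_r$ then gives
\[
c\,\nu^{1-1/D}\le d\nu/dr+t\nu\,[t^2+\ln(1/\nu)].
\]
Because $\nu^{1/D}\le Ct^{-4}$, the last term is $o(\nu^{1-1/D})$.
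Integration yields $\nu(t^{-4})\ge ct^{-4D}$, which proves the claim.
\end{proof}

Comparing this lemma with Eq.~(\ref{close}), we find that for
$|y|^2<\alpha$,
\begin{equation}
y\in Z_i\Rightarrow y\cdot u_i\ge1,\qquad
y\in Y_i\Rightarrow y\cdot u_i\le1 .
\label{inner}
\end{equation}
Events of probability $P^2$ require a description on the whole open
ball $\ball=\{|y|<\sqrt2\}$. We obtain it by a barrier argument of the
kind used for viscosity solutions. Say that a closed set is
\textit{touched} at one of its points $y$ in the direction $n$ if some
open ball misses the set, has $y$ on its boundary, and has outer
normal $n$ there.

\begin{lemma}\label{touch}
Suppose that $Z$ is touched at $y$ in the direction $n$, where
$1<|y|<\sqrt2$.

(i) If $Z=Z_k$, then $y\cdot n\le1$.

(ii) If $Z=Y_i$ and $y\notin\bigcup_{k\ne i}Z_k$, then
$y\cdot n\le-1$.

(iii) If $Z=Y_i\cup\bigcup_{k\ne i}Z_k$, then $y\cdot n\le0$.
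\end{lemma}

\begin{proof}
Replace the touching ball by a smaller tangent ball, whose closure
meets $Z$ only at $y$. Enlarge this ball slightly about its center to
obtain a closed ball $B$. Then $y$ is interior to $B$, and $B\cap Z$
lies in as small a neighborhood $O$ of $y$ as we wish. On $tB$,
silence neuron $k$ in case (i), activate neuron $i$ in case (ii), and
set the response to $\{i\}$ in case (iii). For small $P$ all changes
occur within $tO$, and the competitor is simple.

Given $\epsilon>0$, we can choose $B$ and $O$ so that the integrand in
Eq.~(\ref{addE}) is at most $-t(y\cdot n-\epsilon)$ on $tO$. The total
rate changes by $-\mu$ in case (i) and by $+\mu$ in case (ii). In case
(iii) it falls by at most $CP^2$, since the spike count falls only
where two or more neurons fired. With $a=1,-1,0$ in the three cases,
\[
\cost\le-\xi(y\cdot n-a-\epsilon)\mu+CP^2 .
\]
If $y\cdot n>a$, then Eq.~(\ref{simple}) gives $\mu=O(P^2)$. This
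contradicts Lemma~\ref{density}, because $|y|^2<2$.
\end{proof}

\begin{lemma}\label{wta}
Every $y\in Z_k\cap\ball$ satisfies $y\cdot u_k\ge1$. The open cell
\[
V_i=\{y\in\ball:\ y\cdot u_i>1,\ \ y\cdot u_i>y\cdot u_k\ \text{for all}\ k\ne i\}
\]
misses $Y_i$ and every $Z_k$ with $k\ne i$.
\end{lemma}

\begin{proof}
Suppose that the first claim fails, and let $g(r)=(r-1)/(\sqrt2-r)$.
By Eq.~(\ref{inner}), the ratio $(1-y\cdot u_k)/g(|y|)$ is positive
somewhere on $Z_k\cap\{\alpha\le|y|^2<2\}$. It tends to zero as
$|y|\to\sqrt2$, so it attains a maximum $a>0$ on this set. The
function
\[
f(y)=y\cdot u_k-1+a\,g(|y|)
\]
is then nonnegative on all of $Z_k\cap\ball$ and vanishes at the
maximizing point. At that point, with $r=|y|$, we have
$y\cdot\nabla f=1-ag+arg'$ and $|\nabla f|\le1+ag'$. Hence
\[
y\cdot\nabla f-|\nabla f|\ge a[(r-1)g'-g]=ag^2>0 .
\]
A small ball inside $\{f<0\}$ touches $Z_k$ in the direction
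$n=\nabla f/|\nabla f|$, with $y\cdot n>1$. This contradicts
Lemma~\ref{touch}(i).

Next consider the open convex set
\[
K_i=\{y\in\ball:\ y\cdot u_i>1>y\cdot u_k\ \text{for all}\ k\ne i\}.
\]
By the first claim it misses every $Z_k$ with $k\ne i$. Suppose that
$z\in K_i\cap Y_i$. The points $z_s=u_i+s(z-u_i)$ lie in $K_i$ for
$0<s\le1$, and $z_{s_0}\notin Y_i$ for small $s_0>0$ by
Eq.~(\ref{inner}). Slide a small closed ball within $K_i$, moving its
center from $z_{s_0}$ to $z$. If its radius is $r$, it first meets
$Y_i$ at a point $y=z_s+rn$ with $n\cdot(z-u_i)\ge0$. Then
$y\cdot n\ge u_i\cdot n+r>-1$, contradicting Lemma~\ref{touch}(ii).
So $K_i$ misses $Y_i$.

Finally, for any $z\in V_i$ there is $s_0\in(0,1)$ with
$s_0z\in K_i$. Slide a small ball within $V_i$ from $s_0z$ to $z$. A
first contact with $Y_i\cup\bigcup_{k\ne i}Z_k$ would occur at
$y=sz+rn$ with $n\cdot z\ge0$. Then $y\cdot n\ge r>0$, contradicting
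Lemma~\ref{touch}(iii).
\end{proof}

Thus, within $\ball$ and away from the walls of the cells, the optimal
mapping is winner-take-all. The neuron with the largest projection
fires alone if that projection exceeds threshold, and otherwise the
network is silent.

\subsection{General solution for pairwise interactions}
We now change one overlap at a time and apply Eq.~(\ref{master}).

\begin{lemma}\label{cap}
Let $i\ne j$ and $a>0$. Any competitor of size $O(P^2)$ can be
modified on a set of mass $aP^2$ so that $P'_{ij}$ grows by
$(a+o(1))P^2$, the other pair probabilities change by $o(P^2)$, $M'$
does not grow, and the cost grows by at most $(ba+o(1))P^2$.
\end{lemma}

\begin{proof}
Let $B$ be the closed ball of small radius $r$ about
$z=(\sqrt2-r/2)u_j$. Its part with $|y|\le\sqrt2-r/4$ is a compact
subset of $V_j$. On the rest of $B$,
\[
y\cdot(y-z)/r\ge|y|(|y|-|z|)/r\ge1/4 .
\]
Setting the optimal response to $\{j\}$ on $tB$ gives a simple
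competitor. By Lemma~\ref{wta} and Eq.~(\ref{addE}), its cost is at
most $-(\xi/4-o(1))\mu+CP^2$. Equation (\ref{simple}) gives
$\mu=O(P^2)$. The optimal response on $tB$ is therefore $\{j\}$
outside an exceptional set of mass $O(P^2)$. The same is true of the
given competitor.

For a unit vector $e$, let $W_e$ be the half-space
$\{x\cdot e>Q^{-1}(aP^2)\}$. All but $o(P^2)$ of its mass lies in
$tO$, for any fixed neighborhood $O$ of $\sqrt2e$. The point
$\sqrt2u_j$ is interior to $B$ and $D\ge2$, so we can choose any fixed
number $n$ of directions with disjoint such neighborhoods inside $B$.
For one of them, the response differs from $\{j\}$ on a part of $W_e$
of mass at most $(C/n+o(1))P^2$. Since $n$ is arbitrary, $e$ can be
chosen to make this mass $o(P^2)$.

Set the response to $\{i,j\}$ on this $W_e$. The region of neuron $i$
gains mass $(a+o(1))P^2$, and the other regions change by $o(P^2)$.
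Since $\eta U(aP^2)/(aP^2)\to\sqrt2\xi$, Eq.~(\ref{addW}) bounds the
added cost by $(\sqrt2\xi a-\xi a+o(1))P^2$.
\end{proof}

Applied to the optimal network itself, this lemma and
Eq.~(\ref{master}) give $\ell(w_{ij})\le\ell(w_{ij}+a)+ba$ for all
$a>0$. Letting $a\to0$, we obtain
\begin{equation}
w_{ij}\ge e^{-b}\quad\text{for every pair.}
\label{floor}
\end{equation}
Let $F_k$ be the closure of $Z_k\cap\ball$. Call a pair $i,j$
\textit{separated} if $F_i\cap F_j=\emptyset$. Every pair with
$u_i\cdot u_j<0$ is separated. Indeed, by Lemma~\ref{wta} a common
point would satisfy $2\le y\cdot(u_i+u_j)\le\sqrt2\,|u_i+u_j|<2$.

\begin{lemma}\label{sep}
Every separated pair has $w_{ij}=e^{-b}$. If there are $n$ separated
pairs, then $\eta\sum_k\delta(A_k)\ge(nbe^{-b}-o(1))P^2$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ such that $F_i$ and $F_j$ are more than $6\epsilon$
apart for every separated pair. Let $m(s)$ be the mass of the part of
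$A_k$ at distance greater than $s$ from $tF_k$. For each $r<\sqrt2$,
the compact set of points with $|y|\le r$ at distance at least
$\epsilon$ from $F_k$ misses $Z_k$. Therefore
$m(\epsilon t)\le P^{2+o(1)}$, and $U(m)\ge(\sqrt2-o(1))tm$ for all
$s\ge\epsilon t$.

Cut $A_k$ at distance $s\ge\epsilon t$. By the coarea formula, for
almost every $s$ the two pieces have total area at most
$S(A_k)+2|dm/ds|$. The distant piece has area at least $U(m)$.
Discarding it gives a simple competitor with
\begin{equation}
\cost\le2\eta\,|dm/ds|-(b-o(1))m .
\label{trim}
\end{equation}
Equation (\ref{simple}) now implies $-dm/ds\ge ct(m-CP^2)$. Hence
\[
m(2\epsilon t)\le CP^2+e^{-c\epsilon t^2}P^{2+o(1)}=O(P^2).
\]
We can therefore choose the cut at some
$s\in(2\epsilon t,3\epsilon t)$ with $|dm/ds|=O(P^2/t)$.

Make such a cut for every neuron. By Eq.~(\ref{trim}), the resulting
network has $\mu=O(P^2)$ and $\cost\le-b\mu+o(P^2)$. Along a
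subsequence, the affected part of $G_{\{i,j\}}$ has mass
$(d_{ij}+o(1))P^2$ with $d_{ij}\ge0$. These parts are disjoint, so
\begin{equation}
\cost\le-bP^2\sum_{i<j}d_{ij}+o(P^2).
\label{gain}
\end{equation}
Since $M=o(P^2)$, the new pair probabilities have limits
$w'_{ij}=w_{ij}-d_{ij}$. Separated pairs no longer overlap, so they
have $d_{ij}=w_{ij}$.

Use Lemma~\ref{cap} to give each separated pair the value
$w'_{ij}=e^{-b}$, and to restore every other pair to $w_{ij}$. For the
other pairs, the cost of restoration cancels the gain in
Eq.~(\ref{gain}). Equation (\ref{master}) gives
\[
\sum_{\rm separated}[\ell(w_{ij})+bw_{ij}]\le n[\ell(e^{-b})+be^{-b}].
\]
The function $\ell(w)+bw$ has its unique minimum at $w=e^{-b}$, which
proves the first claim.

For the second claim, consider the network just after the cuts. Its
deficits are nonnegative, so
\[
0\le\eta\sum_k\delta(A_k')=\eta\sum_k\delta(A_k)+\cost+o(\mu).
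\]
Equation (\ref{gain}) completes the proof.
\end{proof}

Call a pair $i,j$ \textit{adjacent} if some $z\in\ball$ satisfies
$z\cdot u_i=z\cdot u_j>1>z\cdot u_k$ for all other $k$.

\begin{lemma}\label{adj}
Every adjacent pair has $w_{ij}=e^{\xi}$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{remove}), after exchanging $i$ and $j$ if necessary, we
can replace $A_i$ by $A=A_i\setminus A_j$ at a cost of at most
$\xi q_{ij}=(\xi w_{ij}+o(1))P^2$. The other pair probabilities change
by $o(P^2)$. We will rebuild the overlap with a tube that is almost
radial, because such a tube adds very little area per unit mass.

Take a small closed ball $O\subset\ball$ about $z$, on which the
projections on $u_i$ and $u_j$ exceed one and all others are below
one. By Lemma~\ref{wta}, only neurons $i$ and $j$ fire in $tO$. Fix a
small $\epsilon>0$. Tilt $z/|z|$ slightly toward $u_j-u_i$ to obtain a
unit vector $e$, such that the line through $z$ along $e$ passes
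within $\epsilon$ of the origin. For small $\tau>0$, the points
$z_\pm=z\pm\tau e$ are interior to $O$, with $z_-\in V_i$,
$z_+\in V_j$, and $z_-\cdot e>0$.

Let $E_s$ be the unit neighborhood of the segment from $tz_-$ to
$tz_-+se$, where $0\le s\le2\tau t$. By Lemma~\ref{wta}, $E_0$ lies in
$A$ up to a null set. On $E_s\setminus E_0$ we have
$(x-\pi x)\cdot e\ge0$. The point $\pi x$ has a positive component
along $e$ and a perpendicular component of length at most
$\epsilon t$. Hence $x\cdot(x-\pi x)\ge-\epsilon t$ there, and
Eq.~(\ref{addE}) gives
\[
S(A\cup E_s)-S(A)\le(D+\epsilon t)\,\gamma(E_s\setminus A).
\]
The set $E_s\setminus A$ consists of silent inputs, of mass $\mu_0$,
and inputs with response $\{j\}$, of mass $\mu_1$. As $s$ increases,
$\mu_1$ grows continuously from zero to at least
$P^{|z_+|^2+o(1)}$, which is much larger than $P^2$. Choose $s$ so
that $\mu_1=e^\xi P^2$, and put $A_i'=A\cup E_s$.

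This competitor has $w'_{ij}=e^\xi$, $M'\le M$, and
$\mu\le\mu_0+O(P^2)\le P/t$. Its total cost satisfies
\[
\cost\le(\xi w_{ij}+o(1))P^2-\xi(1-2\epsilon)(\mu_0+\mu_1).
\]
In Eq.~(\ref{master}), the negative term in $\mu_0$ absorbs the error
$o(\mu_0)$. Letting $P\to0$ and then $\epsilon\to0$, we obtain
$\ell(w_{ij})-\xi w_{ij}\le\ell(e^\xi)-\xi e^\xi$. The function
$\ell(w)-\xi w$ has its unique minimum at $w=e^\xi$.
\end{proof}

In summary, separated pairs have $4J_{ij}\to-b$ and adjacent pairs
have $4J_{ij}\to\xi$. It remains to identify these pairs in each
regime.

\subsection{ON/OFF pairs}
Let $D<N\le2D$, and let $n$ be the number of separated pairs. By
Sec.~\ref{secloss}, at least $N-D$ pairs have $u_i\cdot u_j<0$, so
$n\ge N-D$. Equations (\ref{L}) and (\ref{Texp}) and Lemma~\ref{sep}
give the lower bound
\[
\liminf\frac{\Delta}{P^2}\ge n(1-e^{-b})
+\sum_{\rm not\ separated}\ell(w_{ij}).
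\]
Comparison with Eq.~(\ref{upperA}) determines $\Delta$ to leading
order. It also forces $n=N-D$, and $w_{ij}=1$ for every pair that is
not separated. There are thus exactly $N-D$ negative inner products.
By Sec.~\ref{secloss} they belong to disjoint pairs of opposite
vectors, and all other inner products vanish. This proves part (a).

\subsection{Spherical codes and rings}
Let $N>2D$ and $u_i\cdot u_j=\rho$. The point $(u_i+u_j)/(1+\rho)$ has
squared length $\alpha<2$. Its projections on $u_i$ and $u_j$ equal
one, and its other projections are at most $2\rho/(1+\rho)<1$. A
slightly larger multiple of it shows that the pair is adjacent.
Lemmas~\ref{sep} and \ref{adj} and Eq.~(\ref{floor}) complete part
(b).

Known optimal codes \cite{CS} now give explicit networks. For $D=3$ and
$N=12$ the filters approach the vertices of an icosahedron. Every pair
is then either nearest neighbors or at an obtuse angle, so each neuron
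has five excitatory and six inhibitory couplings. For $(D,N)=(8,240)$
and $(24,196560)$ the filters approach the directions of the shortest
vectors of the $E_8$ and Leech lattices, and $\Delta=P^{4/3+o(1)}$.

For $D=2$ the optimal code is the regular polygon. We claim that
$Z_k\cap\ball$ lies in the closed sector where the projection on $u_k$
is largest. By Lemma~\ref{wta}, any point of $Z_k\cap\ball$ outside
this sector has $|y|>1$ and lies on one of the finitely many rays
between other sectors. On such a ray, take the point $y$ of $Z_k$
nearest the origin. A small ball centered on the ray touches $Z_k$ at
$y$ in the direction $y/|y|$, contradicting Lemma~\ref{touch}(i). This
proves the claim. Sectors that are not neighbors meet only at the
origin, which lies in no $F_k$. All such pairs are therefore
separated, and this gives the couplings in part (c).

Finally, suppose that along a subsequence some Ising models reproduce
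every $\ln P_\sigma$ of the ring to within $o(1)$. An Ising model is
determined by its patterns with at most two spikes, so
\begin{equation}
\ln P_\sigma=|\sigma|\ln P+\sum_{\{i,j\}\subset\sigma}\ln w_{ij}+o(1).
\label{pairwise}
\end{equation}
Activate all neurons on a half-space $W$. Choose $W$ so that the
masses $m_\sigma=\gamma(W\cap G_\sigma)$ of the patterns with
$|\sigma|<N$ sum to $P^N/t$. Then
$\mu=\sum_\sigma(N-|\sigma|)m_\sigma$. Since $\gamma(W)\ge P^N/t$ and
$U(m)/m$ is decreasing, Eq.~(\ref{addW}) gives
\[
\cost\le\xi(\sqrt N-1+o(1))\mu .
\]
Each $P_\sigma$ and each $p_i$ changes by a factor $1+o(1)$. Using the
definition of $T$ and Eq.~(\ref{pairwise}), we find
\[
T'-T=\sum_{|\sigma|<N}m_\sigma\sum_{\{i,j\}\not\subset\sigma}\ln w_{ij}+o(\mu).
\]
If $n$ neurons are silent in $\sigma$, the inner sum contains at least
$n(N-1)/2$ pairs, of which at most $2n$ are neighbors. It is therefore
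at most $-bn(N-1)/2+2n(\xi+b)$. Lemma~\ref{compare} requires
\[
\sqrt N-1+2\sqrt2-\tfrac12(\sqrt2-1)(N-1)\ge0 .
\]
The left side is negative at $N=41$ and decreases for larger $N$. This
contradiction completes part (c) and the proof of the theorem.

\section{Discussion}
In the limit (\ref{limit}), the zero-coupling solution of
Ref.~\cite{FS} holds for $N\le D$ and cannot be extended by even one
neuron. Couplings that grow with the noise, found there for Laplace
inputs, also arise for Gaussian inputs once neurons must share
dimensions. Their presence alone is therefore not a sign of adaptation
to non-Gaussian statistics.

The two values of the coupling can be read through the relation of
Ref.~\cite{FS} between couplings and boundary segments. Suppose that a
neuron has a planar boundary at distance $t$ from the origin while its
partner is silent, and at distance $t_*$ while its partner fires. That
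relation gives $4J=\eta(t-t_*)$. The extra half-space in
Eq.~(\ref{onoff}) has $t_*\sim\sqrt2\,t$, which gives $-b$. The wall
between adjacent cells lies in a plane through the origin, which gives
$+\xi$.

Several features of the solution have appeared in other models. The
benefits of ON/OFF splitting and of distinct thresholds have been
studied for a single input variable
\cite{GSM,Kastner,Shao,Dorrell}. Noise-dependent interactions were
found by optimizing stimulus-dependent pairwise models \cite{Tkacik},
and triplet terms can increase the information in that setting
\cite{Zylberberg}. Information maximization in overcomplete rate
networks \cite{SSL} can produce interactions \cite{SY} resembling the
ring model of orientation tuning \cite{BenYishai}. Opposite pairs and
spherical codes also arise from other objectives in machine learning
\cite{Elhage,Jiang}. In the present problem these features follow from
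the single functional (\ref{info}), optimized over all spiking
regions, with no assumed form for the filters or the response
distribution.

The theorem has definite limits. It concerns isotropic Gaussian inputs
at fixed $N$, $D$ and $\xi$, and it does not say how small $P$ must
be. For $D\ge3$ and $N>2D$, we have only the bound (\ref{floor}) and
the finiteness of $w_{ij}$ for pairs that are neither adjacent nor
separated. The failure of the Ising model is detected through rare
patterns, and we do not claim that 41 is the smallest size at which it
occurs. Finally, Eq.~(\ref{info}) treats noise as an area cost and
leaves the pattern probabilities unchanged. Neurons with a finite
transition width would produce additional coincident spikes where two
boundaries run close together, and we have not analyzed that
correction.

Within the model, the theorem gives a prediction with no free
parameter. For $N>2D$, the inhibition between filters at an obtuse
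angle is asymptotically $\sqrt2-1$ times as strong as the excitation
between nearest neighbors, for every noise level $\xi$, network size
and input dimension $D\ge2$.

\end{document}
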